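# The Price of Zero-Shot Deployment in Streaming Restless Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Pretrained models for restless multi-arm bandits (RMABs) are meant to run on unseen arms that keep opting in and out. We determine what such a deployment can guarantee when nothing is assumed about who opts in or when. Suppose each arm stays at most $H$ rounds and $B$ interventions are available per round. Against a planner who knows all future opt-ins, the optimal competitive ratio is

$$(1+o(1))\,B\big(H^{1/(B+1)}-1\big)$$

as $H\to\infty$ with $B/\ln\ln H\to\infty$. For large budgets this is $(1+o(1))\ln H$. For every fixed budget, the exponent $1/(B+1)$ is exact. The ratio is attained by PriSM, which combines a price-conditioned single-arm model with a closed-form price update and never exceeds the budget. The lower bound holds even for policies that know the law of the opt-in process. We also find a threshold in the number of states: with a shared reward function, time-homogeneous two-state arms admit a constant ratio, whereas three states force $\Omega(\log H)$.

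## 1 Introduction

In a restless multi-arm bandit, a planner divides a per-round budget among many independently evolving Markov decision processes [Whittle, 1988]. In public health applications the arms are beneficiaries, who join and leave while the program runs.

Zhao et al. [2024] proposed serving such programs with one pretrained model, PreFeRMAB. A shared network tells each arm how to respond to a price on actions, a $\lambda$-network sets the price, and a greedy step enforces the budget. Their experiments show good zero-shot performance under changes in the opt-in rate and the arm distribution. Their theory leaves three questions open.

The first concerns opt-ins. Their generalization bound excludes opt-in and opt-out, and draws test arms from the training distribution. With streaming arms, the value of starting a treatment depends on competition from arms that have not yet arrived.

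The second concerns the budget. The bound is for a Lagrangian relaxation. Under a hard budget, one refused action can waste every earlier intervention on an arm.

The third concerns the limits of pretraining. It is not known how much of the zero-shot loss could be removed by more data, a better $\lambda$-network or a larger system.

We address these questions with PriSM (**Pri**ces for **S**treaming **M**ulti-arm bandits) and a matching lower bound.

**Our main contributions are:**

- We determine the optimal competitive ratio of streaming RMABs. The result includes the leading constant for all $B\gg\ln\ln H$ and the exponent for every fixed $B$ (Theorem 1).
- We attain this ratio with a model that knows only single arms. The guarantee allows multiple actions, continuous states and unknown reward scales. It needs no indexability or mixing assumption.
- We bound the effect of model error. We also show that an existing policy can acquire the guarantee at negligible long-run cost on its training distribution.
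- We prove that two-state arms admit ratio 18 without any prices, while three-state arms force a logarithmic ratio at every budget (Theorem 2).

## 2 Related Work

**RMABs with fixed populations.** Recent work gives vanishing optimality gaps for fully heterogeneous arms [Zhang et al., 2025], faster rates for weakly coupled MDPs [Hong et al., 2026], and sample complexity bounds [Wu et al., 2026]. These results concern a fixed set of arms.

**Streaming RMABs.** Mate et al. [2022] give efficient index computations for arms with finite stays. Asymptotic optimality is known under stochastic arrival models [Verloop, 2016; Zayas-Cabán et al., 2019; Gocmen et al., 2025]. In online allocation, independent requests can be handled with very few samples [Faw et al., 2026]. We know of no earlier competitive guarantee for general RMABs under arbitrary opt-ins.

**Online packing.** Multiplicative prices and their primal-dual analysis are due to Awerbuch et al. [1993] and Buchbinder and Naor [2009], and our update adapts theirs. Ratios with an exponent near $1/B$ appear in multi-unit auctions with bounded values or random order [Bartal et al., 2003; Krysta and Vöcking, 2012], and in offline stochastic packing [Dean et al., 2005].

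The closest result is the optimal ratio $(1+o(1))\ln k$ of Tröbst and Udwani [2024] for *fractional* matching with hyperedges of size $k$. Their algorithm extends to weights under free disposal. Chan et al. [2017] prove an $\Omega(\log k/\log\log k)$ lower bound with disposal and small items. We borrow from this literature the device of hiding a good request among decoys.

These results do not settle our problem in either direction. An arm's demand is random, adaptive and correlated with its reward. An RMAB planner may also keep incompatible plans alive until they actually collide, which free disposal does not permit.

**Small state spaces.** Baek et al. [2023] prove an approximation guarantee for ranking a class of two-state arms by the effect of one intervention. Our Recruit rule is of that kind, and our Retain rule resembles preemption in favor of long jobs [Woeginger, 1994]. Lower bounds built from jobs at many time scales appear in Canetti and Irani [1998].

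## 3 Problem Statement

An *instance* is a finite list of arms with their opt-in rounds, fixed before play begins. Each arm is an MDP with a given initial state, a finite or Borel state space, and finitely many actions. Rewards are nonnegative and bounded, but the planner is told no bound. Dynamics and rewards may depend on the arm and the round. Given the actions, arms evolve independently.

An arm stays at most $H\ge2$ rounds. It may opt out earlier at random, as part of its dynamics. Each action has a cost in $[0,1]$, and a passive action costs $0$. The total cost in every round must be at most the integer $B\ge1$. We speak of *unit costs* when every cost is $0$ or $1$. Giving an arm an action of cost $1$ is a *pull*.

An *online policy* learns of an arm, including its MDP, only when the arm opts in. It may randomize. Let $\mathrm{ALG}$ be its expected total reward. Let $\mathrm{OPT}$ be the best expected total reward of a policy that knows the whole instance but not the outcomes of future transitions. The online policy is *$r$-competitive* if $\mathrm{ALG}\ge\mathrm{OPT}/r$ on every instance.

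**Our goal is to determine $R(H,B)$, the infimum of achievable $r$ under unit costs.**

Opt-outs cannot also be adversarial and unannounced. Suppose $MB$ arms each pay tomorrow if pulled today, and all but a random $B$ of them leave overnight. The ratio is then $M$, which is unbounded.

**The pretrained model.** A *plan* $\pi$ is a deterministic Markov policy for one arm. Let $v(\pi)$ be its expected total reward and $a_t(\pi)$ its expected cost in round $t$. Given arm $i$ and prices $\lambda_t\ge0$, the model returns a plan attaining

$$U_i(\lambda)=\max_\pi\Big\{v(\pi)-\sum_t\lambda_ta_t(\pi)\Big\}.\tag{1}$$

It also returns $v(\pi)$, the costs $a_t(\pi)$, and a *critic*, which gives the plan's expected remaining reward from each state and round. This follows the design of PreFeRMAB, with one price per round in place of a single price. Problem (1) involves no population, budget or opt-in process. Section 4.5 allows the model to be inexact.

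## 4 Zero-Shot Deployment for Streaming RMABs

### 4.1 Key Algorithmic Ideas

**Prices that find their own scale:** Each new plan multiplies the prices of the rounds it uses. It also adds a small multiple of its value to every price, so no estimate of future rewards is needed.

**Serving recent plans first:** The plans together may exceed the budget. With high probability they fit once we ignore the oldest plans, which hold at most an $\varepsilon$ fraction of the value. Serving the newest first exploits this without knowing where the cutoff will fall.

**Protecting rare, valuable trajectories:** Overflow is unlikely, but it could coincide with the rare trajectories that carry most of the reward. The critic detects these and moves them to the front.

### 4.2 A Price Update for Arbitrary Opt-ins

Let $1/\varepsilon\ge8$ be an integer. Put $b=B+1$ under unit costs and $b=B$ otherwise. Set

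$$T=H/\varepsilon,\qquad \theta=(4H/\varepsilon^6)^{1/b},\qquad \kappa=\theta-1,\qquad m=\lceil\kappa\rceil,\qquad \gamma=\varepsilon\kappa/T.$$

Cut time into blocks of $T$ rounds, with a uniformly random offset. An arm whose $H$-round window meets two blocks is left passive. Each block is handled separately.

**Algorithm 1: PriSM (Planning)**

1. At the start of the block, set $V=0$ and $\lambda_t=0$ for each of its rounds $t$.
2. When an arm opts in, repeat the following $m$ times. Number the repetitions $j=1,2,\dots$ consecutively across the block.
   - Query the model at the current prices to obtain a plan $\pi_j$.
   - Put $v_j=v(\pi_j)/m$ and $a_{jt}=a_t(\pi_j)/m$.
   - Set $V\leftarrow V+v_j$, and for every round $t$ of the block set
   $$\lambda_t\leftarrow\lambda_t(1+\kappa a_{jt})+\gamma v_j.\tag{2}$$
3. Give the arm one of its $m$ plans uniformly at random. The number $j$ of that plan is the arm's *ticket*.

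When $B\ge\log_2(4H/\varepsilon^6)$ we have $m=1$, so the model is queried once per arm.

### 4.3 Inference under a Hard Budget

**Algorithm 2: PriSM (Inference in round $t$)**

1. Plan the arms that opt in this round. Let $V_t$ be the resulting value of $V$.
2. Each arm still following its plan requests the planned action. It is *urgent* if its critic value is at least $V_t/\varepsilon^2$.
3. Rank urgent arms first, and order each group by decreasing ticket.
4. In this order, grant every request that fits in the remaining budget. A refused arm is passive from then on.

**Proposition 1 (Zero-shot guarantee).** *PriSM always respects the budget and is $R_\varepsilon$-competitive, where*

$$R_\varepsilon=(1+13\varepsilon)\,B\Big((4H/\varepsilon^6)^{1/b}-1\Big).$$

The proof is in Appendix A.

### 4.4 A Matching Lower Bound

Write $\rho(x,B)=B(x^{1/(B+1)}-1)$.

**Proposition 2 (Limits of pretraining).** *For all $H$ and $B$,*

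$$R(H,B)\ge\rho\Big(\frac{H}{300(B+1)^4\ln H},\,B\Big)-1.\tag{3}$$

*Moreover, $R(H,B)\ge(1-o(1))\ln H$ as $H\to\infty$, uniformly in $B$. Both bounds hold for deterministic binary-action arms, even if the policy knows the distribution from which the instance is drawn.*

In the construction, each cohort offers many treatment schedules. One is compatible with all later cohorts, but its identity emerges only after the planner has had to choose. The others overlap like random sets. Combining the two propositions gives our main result.

**Theorem 1.** *There is an absolute constant $C$ such that $R(H,B)\le C\rho(H,B)$ for all $H$ and $B$. In addition:*

1. *If $H\to\infty$ and $B/\ln\ln H\to\infty$, then*
$$R(H,B)=(1+o(1))\,B\big(H^{1/(B+1)}-1\big).$$
2. *For fixed $B$, $R(H,B)=\Omega\big((H/\ln H)^{1/(B+1)}\big)$.*
3. *The formula in part 1 also gives the optimal ratio for general costs in $[0,1]$, provided $B/\sqrt{\ln H}\to\infty$.*

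The proofs are in Appendix B. The regimes are as follows.

| Budget | Optimal ratio |
|---|---|
| $B$ fixed | $H^{1/(B+1)}$, up to a factor $O((\ln H)^{1/(B+1)})$ |
| $B\sim c\ln H$ | $(1+o(1))\,c(e^{1/c}-1)\ln H$ |
| $B\gg\ln H$ | $(1+o(1))\ln H$ |

Larger systems therefore do help zero-shot deployment, but the worst-case benefit saturates once $B\gg\ln H$. No training of the $\lambda$-network can remove the remaining factor.

### 4.5 Imperfect Models and Familiar Populations

**Proposition 3 (Model error).** *Consider $n$ arms with unit costs and rewards in $[0,1]$. Suppose the model answers for surrogate arms whose transition kernels are everywhere within total variation $\delta$ of the true ones. Suppose its plans are within $\eta$ of the surrogate maximum in (1), and replace any plan with a negative objective by the passive plan. Then PriSM earns at least*

$$\mathrm{OPT}/R_\varepsilon-n(\eta+3H^3\delta).$$

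A policy trained on the right distribution can do much better than the worst case. That advantage can be kept by switching only when a reward reserve runs out, as in conservative bandits [Wu et al., 2016].

**Proposition 4 (Keeping in-distribution performance).** *Consider an infinite stream of i.i.d. cohorts with bounded sizes and rewards. Let $\mathcal P$ be an online policy whose average reward per round on this stream converges almost surely to a constant $g$. Then some online policy is $(1+O(\varepsilon))R_\varepsilon$-competitive on every instance and has long-run expected average reward at least $(1-4\varepsilon)g$ on this stream.*

Both proofs are in Appendix C.

## 5 Two-State and Three-State Arms

The arms in Proposition 2 have time-dependent dynamics. Applications often use small time-homogeneous arms with a shared reward function. The synthetic and maternal health domains of Zhao et al. have two and three states respectively. These two sizes behave differently.

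Call an arm *standard* if it has binary actions, time-homogeneous transitions, a known last round, and a fixed opt-out probability per round, possibly zero.

**Theorem 2.**

1. *For standard arms with states $\{0,1\}$ and reward equal to the state, there is an 18-competitive online policy for all $H$ and $B$.*
2. *For standard three-state arms with a shared $\{0,1\}$-valued reward function, every online policy has ratio at least $\frac15\lfloor\log_4(H-1)\rfloor$, for every $B$.*

By Theorem 1, the three-state ratio is thus $\Theta(\log H)$ whenever $B\ge\ln H$.

To describe the two-state policy, consider an arm with last round $d$. Let $p_a$ and $q_a$ be the probabilities of being present and in state 1 next round under action $a$, starting from state 0 and state 1 respectively. A *spell* is a maximal run of rounds in state 1. From round $t$, the expected remaining length of a spell with no pulls, and with a pull in every round, is respectively

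$$u_t=\sum_{k=0}^{d-t}q_0^k,\qquad \ell_t=\sum_{k=0}^{d-t}q_1^k .$$

At the start, choose one of three rules with probabilities $6/18$, $8/18$ and $4/18$:

- **Recruit:** among state-0 arms with $p_1>p_0$, pull up to $B$ with the largest $p_1u_{t+1}$.
- **Retain:** pull up to $B$ state-1 arms with the largest $\ell_t$.
- **Recruit and keep:** keep pulling each arm whose current spell was started by a pull. Spend the rest of the budget on the state-0 arms with the largest $p_1\ell_{t+1}$.

The last rule is feasible because every kept arm was pulled in the previous round. Each score depends on one arm alone. The proof of Theorem 2 is in Appendix D.

## 6 Conclusion

A price-conditioned single-arm model and the update (2) give the asymptotically best worst-case guarantee for streaming RMABs. For fixed budgets, a factor $(\ln H)^{1/(B+1)}$ between our bounds remains open, and we have not optimized the constant 18. We take the accuracy of the single-arm model as given and do not analyze its training.

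## Ethical Statement

Our policies maximize total reward and may discontinue a treatment in progress. Programs with duties of continuity or fairness would need further constraints.

## A Proof of the Zero-Shot Guarantee

Fix the offset and a block, and let $I$ be the set of arms planned in it. Prices and plans do not depend on tickets or transitions, so they are deterministic. Write $\lambda^{(j)}$ for the prices after repetition $j$, and $\lambda$ and $V$ for the final values. Fix an optimal policy that knows the instance, and let $\mathrm{OPT}_I$ be its expected reward from $I$.

**Lemma 1.** *We have $\sum_t\lambda_t\le(1+\varepsilon)\kappa V$ and $\mathrm{OPT}_I\le(1+\varepsilon)B\kappa V$.*

*Proof.* Let $P_j=\sum_t\lambda^{(j-1)}_ta_{jt}$ and $P=\sum_jP_j$. The passive plan has a nonnegative objective in (1), so $P_j\le v_j$ and $P\le V$. Summing (2) over $j$ and $t$ gives

$$\sum_t\lambda_t=\kappa P+\varepsilon\kappa V,$$

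which proves the first claim.

Prices only rise, so $U_i(\lambda)\le m(v_j-P_j)$ for each of the $m$ repetitions $j$ of arm $i$. Hence $\sum_{i\in I}U_i(\lambda)\le V-P$.

A joint policy induces on each arm a randomized history-dependent policy, whose objective in (1) is at most $U_i(\lambda)$. It spends at most $B$ per round. Therefore

$$\mathrm{OPT}_I\le\sum_{i\in I}U_i(\lambda)+B\sum_t\lambda_t\le V+(B\kappa-1)P+\varepsilon B\kappa V.$$

Since $B\kappa\ge(B/b)\ln(4H/\varepsilon^6)\ge1$ and $P\le V$, the second claim follows. ∎

An arm's *ideal trajectory* is the one it would follow if never refused. Tickets and ideal trajectories are independent across arms. Couple each real trajectory to the ideal one until the first refusal.

Rank the ideal requests of each round as in Algorithm 2. An arm is *blocked* if its ideal cost is positive and, together with the ideal costs of all arms ranked above it, exceeds $B$. Every real request is an ideal request, so an arm is never refused before it is blocked.

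Let $Z$ be the total ideal reward that arms collect before the round in which each is first blocked. The real reward is at least $Z$.

**Lemma 2.** $\mathbb EZ\ge(1-4\varepsilon)V$.

*Proof.* The expected total ideal reward is $V$, which we may assume positive. Let $j_0$ be the first index with $v_1+\dots+v_{j_0}\ge\varepsilon V$. Call an arm *late* if its ticket is at least $j_0$. The other arms have expected ideal reward $\sum_{j<j_0}v_j<\varepsilon V$.

*Late arms rarely overflow.* By (2), $\lambda_t^{(j_0)}\ge\gamma\varepsilon V$, and so

$$\lambda_t\ge\gamma\varepsilon V\prod_{j>j_0}(1+\kappa a_{jt}).$$

Also $\kappa a_{j_0t}\le\kappa/m\le1$. Lemma 1 then gives

$$\sum_t\prod_{j\ge j_0}(1+\kappa a_{jt})\le\frac{2(1+\varepsilon)\kappa}{\gamma\varepsilon}\le\frac{4T}{\varepsilon^2}.$$

Let $N_t$ be the total ideal cost of late arms in round $t$. We have $\theta^c\le1+\kappa c$ for $c\in[0,1]$. By independence,

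$$\mathbb E\,\theta^{N_t}\le\prod_{i\in I}\Big(1+\kappa\sum_{j\ge j_0\text{ of arm }i}a_{jt}\Big)\le\prod_{j\ge j_0}(1+\kappa a_{jt}).$$

In both cost models, $N_t>B$ implies $N_t\ge b$. Markov's inequality yields

$$\Pr(\exists t:N_t>B)\le\frac{4T}{\varepsilon^2\theta^b}=\varepsilon^3.\tag{4}$$

*Little reward is lost.* Let $w_{it}$ be the expected ideal reward of arm $i$ from round $t$ on, given its ticket (if drawn) and its ideal states through round $t$. While the arm is present, this is its critic value. Put $S_t=\sum_iw_{it}$.

Each $w_{it}$ is a nonnegative supermartingale. By the maximal inequality, the event

$$F_i=\Big\{\max_t\,(S_t-w_{it})\ge V/\varepsilon\Big\}$$

has probability at most $\varepsilon$. It is independent of arm $i$. Writing off each arm's reward on its event $F_i$ therefore costs at most $\varepsilon V$.

Suppose a late arm $i$ is blocked in round $t$ and $F_i$ does not occur. Its ticket has been issued, so $\varepsilon V\le V_t\le V$. The urgency threshold is then at least $V/\varepsilon$, so no other arm is urgent. Arm $i$ is not urgent either, since it would be ranked first and its cost is at most $B$. Thus $w_{it}<V/\varepsilon^2$, and every arm ranked above $i$ is late. It follows that

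$$N_t>B\quad\text{and}\quad S_t\le2V/\varepsilon^2.$$

Let $\sigma$ be the first round in which both inequalities hold. It is a stopping time, and all remaining losses occur from round $\sigma$ on. By (4), their expectation is at most

$$\mathbb E\big[S_\sigma\mathbf 1\{\sigma<\infty\}\big]\le2\varepsilon V.$$

The three losses sum to at most $4\varepsilon V$. ∎

*Proof of Proposition 1.* Each arm's window meets two blocks with probability at most $\varepsilon$. Sum the lemmas over blocks and average over the offset to get

$$\mathrm{ALG}\ge\frac{(1-\varepsilon)(1-4\varepsilon)}{(1+\varepsilon)B\kappa}\,\mathrm{OPT}.$$

For $\varepsilon\le1/8$ we have $\frac{1+\varepsilon}{(1-\varepsilon)(1-4\varepsilon)}\le1+13\varepsilon$. ∎

## B Proofs of the Lower Bound and Theorem 1

**The instance.** Fix $p\in(0,1)$ and an integer $1\le L<\lfloor H/2\rfloor$. The $h=\lceil H/2\rceil$ rounds preceding round $H$ are *service rounds*.

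An *option* is a pair $(l,j)\in[L]\times[H]$. For each option and each service round $t$, draw an independent Bernoulli$(p)$ variable $\chi_{ljt}$. Independently, draw $j_1,\dots,j_L$ uniformly from $[H]$. The options $(l,j_l)$ are *good* and the rest are *bad*. Define the schedule

$$A_{lj}=\{t:\ \chi_{ljt}=1,\ \text{and }\chi_{l'j_{l'}t}=0\text{ for all }l'<l\}.$$

In round $l$, $B$ arms of each option $(l,j)$ opt in. Such an arm *succeeds* if it is pulled in round $l$ and in every round of $A_{lj}$. A successful arm pays 1 in round $H$. There are no other rewards.

The good schedules are pairwise disjoint, so $\mathrm{OPT}\ge LB$. Under any policy, at most $B$ arms of each cohort succeed. Everything revealed through round $l$ is independent of $j_l$. Hence every online policy satisfies

$$\mathbb E[\text{good successes}]\le LB/H.\tag{5}$$

It remains to bound the bad successes, which we do even with hindsight. Condition on $j_1,\dots,j_L$. Call a service round $t$ *free* if $\chi_{lj_lt}=0$ for all $l$. Rounds are free independently with probability $(1-p)^L$, and independently of the bad options' variables. A free round $t$ lies in $A_{lj}$ exactly when $\chi_{ljt}=1$.

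**Lemma 3.** *Let integers $x_o\in[0,B]$ sum to $k$, and suppose $kp\le B$. Let $X=\sum_ox_o\chi_o$, where the $\chi_o$ are independent Bernoulli$(p)$. Then*

$$\Pr(X>B)\ge\frac1{2B}\Pr\big(\mathrm{Bin}(k,p)=B+1\big).$$

*Proof.* The variable $x_o\chi_o$ has the same mean as $\mathrm{Bin}(x_o,p)$ and is supported on the endpoints of its range. It therefore dominates that binomial in convex order. This order is preserved by independent sums, so

$$\mathbb E(X-B)^+\ge\mathbb E(\mathrm{Bin}(k,p)-B)^+\ge\Pr(\mathrm{Bin}(k,p)=B+1).$$

Now add the terms of $X$ one at a time. When the sum first exceeds $B$, it does so by at most $B$. The remaining terms are independent of this event and have total mean at most $B$. Thus $\mathbb E(X-B)^+\le2B\Pr(X>B)$. ∎

*Proof of (3).* Set

$$k=(B+1)^2,\quad x=\frac{H}{300k^2\ln H},\quad \vartheta=x^{1/(B+1)},\quad L=\lfloor k(\vartheta-1)\rfloor,\quad p=\frac B{k\vartheta}.$$

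If $L<1$, the claim is trivial. Otherwise $\vartheta>1$, and both $L$ and $B$ are at most $k\vartheta\le k\sqrt x\le\sqrt H/14$. So the instance is well defined and $LB/H\le1/2$.

We use three estimates:

$$\binom k{B+1}\ge\frac{k^{B+1}}{2(B+1)!},\qquad (1-p)^{L+k}\ge e^{-B-1},\qquad \frac{B^{B+1}e^{-B-1}}{(B+1)!}\ge\frac1{4e\sqrt{B+1}}.$$

The first holds because $\sum_{i\le B}i/k\le1/2$. The second follows from $L+k\le k\vartheta$, $Bp\le1$, and $\ln(1-p)\ge-p-p^2$ for $p\le1/4$. The third follows from $r!\le e\sqrt r\,(r/e)^r$ and $(B/(B+1))^{B+1}\ge1/4$.

Fix a multiset of $k$ bad options with multiplicities at most $B$. By Lemma 3, a given service round is free and demanded by more than $B$ of these $k$ arms with probability at least

$$\frac{(1-p)^{L+k}}{2B}\binom k{B+1}p^{B+1}\ge\frac1{16eB\sqrt{B+1}\,x}\ge\frac1{44kx}.$$

Service rounds are independent. The multiset is therefore feasible with probability at most $\exp(-H/(88kx))\le H^{-3k}$.

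There are at most $(LH)^k\le H^{2k}$ such multisets. So with probability at least $1-1/H$, no $k$ bad arms can all succeed. Averaging over the instance and using (5),

$$\mathbb E\,\mathrm{ALG}\le LB/H+(k-1)+LB/H\le k.$$

The ratio is at least $LB/k\ge B(\vartheta-1)-1$. ∎

*Proof of the bound uniform in $B$.* Take $H$ large and $p=1/\ln H$. Let $L$ be the largest integer with $\mu:=h(1-p)^L\ge\ln^5H$. Then $L\le\ln^2H$ and $Lp=(1-o(1))\ln H$.

The number of free rounds is binomial with mean $\mu$. The number in any one bad schedule is binomial with mean $\mu p\ge\ln^4H$. By Chernoff's bound, all these numbers are within a factor $1\pm1/\ln H$ of their means, except with probability at most

$$2(LH+1)e^{-(\ln^2H)/3}\le1/H.$$

Outside this exceptional event, counting pulls in free rounds shows that at most $(1+o(1))B/p$ bad arms succeed. Hence $\mathbb E\,\mathrm{ALG}\le(1+o(1))B/p+2LB/H$, and the ratio is at least $(1-o(1))Lp$. This completes Proposition 2. ∎

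*Proof of Theorem 1.* The derivative of $\ln(e^y-1)$ is at most $1+1/y$ for $y>0$. So for $1<x\le x'$,

$$0\le\ln\frac{\rho(x',B)}{\rho(x,B)}\le\Big(\frac1{B+1}+\frac1{\ln x}\Big)\ln\frac{x'}x.\tag{6}$$

Proposition 1 with $\varepsilon=1/8$ and (6) give $R\le C\rho$.

For part 1, let $\varepsilon\to0$ with $\ln(1/\varepsilon)=o(\min\{B,\ln H\})$. Then (6) gives $R_\varepsilon=(1+o(1))\rho(H,B)$. If $B\le\ln^2H$, the argument of $\rho$ in (3) is $H/e^{O(\ln\ln H)}$. Since $\rho(H,B)\to\infty$, (3) and (6) give the matching lower bound. If $B>\ln^2H$, then $\rho(H,B)=(1+o(1))\ln H$ and the uniform bound applies.

Part 2 is immediate from (3).

For part 3, Proposition 1 gives the ratio $(1+13\varepsilon)\rho(x',B)$ with $x'=(4H/\varepsilon^6)^{1+1/B}$. When $B/\sqrt{\ln H}\to\infty$, we have $\ln(x'/H)=o(\min\{B,\ln H\})$, and (6) applies again. The lower bound carries over because unit costs are a special case. ∎

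## C Proofs for Imperfect Models and Familiar Populations

*Proof of Proposition 3.* A policy for the surrogate instance can simulate the true arms, couple their transitions to the surrogate ones, and copy an optimal policy's actions. Each coupling fails with probability at most $H\delta$. The surrogate optimum is therefore at least $\mathrm{OPT}-nH^2\delta$.

Suboptimal plans add $\eta|I|$ to the second bound of Lemma 1 and leave its first bound unchanged. So on surrogate trajectories, $Z$ summed over blocks has mean at least $\mathrm{OPT}/R_\varepsilon-n\eta-nH^2\delta$.

Now couple the true and surrogate ideal trajectories, using the same tickets. Each pair differs with probability at most $H\delta$. Replacing one trajectory lowers that arm's contribution to $Z$ by at most $H$. In each of at most $H$ rounds, it also pushes at most one other request out of the top $B$, at a loss of at most $H$. Thus $\mathbb EZ$ falls by at most $nH\delta(H+H^2)$. Adding the errors proves the claim. ∎

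*Proof of Proposition 4.* Run the price updates on all arms throughout. Let $V[s,t]$ be the planned value of arms that opt in during rounds $s,\dots,t$.

Use PriSM until the first block that starts after a fixed round $n_0$, and let $t_0$ be that block's first round. Then start $\mathcal P$ afresh on subsequent arms. Let $G_t$ be the reward collected in rounds $t_0,\dots,t-1$. Return permanently to PriSM at the first round $\tau\ge t_0$ in which, after seeing that round's opt-ins,

$$G_\tau<(1-\varepsilon)V[t_0,\tau]-\varepsilon V[1,t_0-1].$$

From then on, serve only arms that opt in at or after $\tau$.

On a finite instance, let $W$ be the total planned value. The test was not triggered before $\tau$, so $\mathcal P$ collects the planned value of its phase up to a loss of $\varepsilon W$. This also holds when $\tau=\infty$. Arms opting in from $\tau$ on have fresh randomness, and omitting older arms cannot cause additional blocking. By Lemma 2, the two PriSM phases lose at most $4\varepsilon W$ in expectation. The reward is at least $(1-5\varepsilon)W$, and Lemma 1 gives the ratio.

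On the i.i.d. stream, the strong law applied to blocks gives $V[1,t]/t\to\bar v$ for a constant $\bar v$. We may assume $g>0$, and then $\bar v>0$ by Lemma 1.

If $g>(1-\varepsilon)\bar v$, then $\sup_t\{(1-\varepsilon)V[t_0,t]-G_t\}$ is almost surely finite under $\mathcal P$, and its law does not depend on $n_0$. Meanwhile $V[1,t_0-1]\to\infty$ as $n_0\to\infty$. For large $n_0$, a return therefore has probability at most $\varepsilon$.

If $g\le(1-\varepsilon)\bar v$, the long-run expected reward after a return is at least $(1-4\varepsilon)\bar v\ge(1-4\varepsilon)g$. ∎

## D Proof of Theorem 2

### D.1 Two States

Let $J_1,J_2,J_3$ be the expected rewards of the three rules. From the definitions,

$$\ell_t-1\le\ell_{t+1}\le\ell_t,\qquad(1-q_1)\ell_t\le1,\qquad(1-q_0)u_t\le1.$$

Suppose an arm is in state 1 in round $t$. By backward induction, under any policy the rest of its spell contains in expectation at most $u_t$ unpulled rounds and at most $\ell_t$ pulled rounds.

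Fix an optimal policy that knows the instance, and call it the benchmark. A spell is *paid* if it begins right after a pull in state 0, and *unpaid* otherwise. Write

$$\mathrm{OPT}=Y+X_{\rm unpaid}+X_{\rm paid}.$$

Here $Y$ is the expected number of unpulled arm-rounds in state 1. The other two terms count pulled arm-rounds in each kind of spell.

Couple each rule to the benchmark by sharing opt-outs and one uniform variable per arm and round. The next state is 1 exactly when this variable is below the relevant transition probability.

**Step 1: $Y\le3J_1$.** Arm-rounds in which Recruit also has the arm in state 1 contribute at most $J_1$. The rest lie in *episodes*, which are maximal runs with the benchmark in state 1 and Recruit in state 0. An episode starting in round $t+1$ contributes at most $u_{t+1}$ in expectation. It can start in two ways.

- Recruit had the arm in state 1 in round $t$. Each such arm-round contributes at most $(1-q_0)u_{t+1}\le1$, for a total of at most $J_1$.
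- Both had it in state 0. By the coupling, $p_1>p_0$ and only the benchmark pulled it. Each such pull contributes at most $p_1u_{t+1}$. There are at most $B$ of them in the round, and Recruit pulled $B$ arms with scores at least as large. Each of Recruit's scores is the expected length of the spell its pull starts, so the total is at most $J_1$.

**Step 2: $X_{\rm unpaid}\le8J_2+Y$.** Let $\Theta_t$ be the largest $\ell_t$ among state-1 arms that Retain does not pull, or 0 if there is none. Put

$$D=\bigcup_t\{t+1,\dots,t+\lceil\Theta_t\rceil\}.$$

We first show that

$$B\,\mathbb E|D|\le3J_2.\tag{7}$$

Assign Retain's pulls to $B$ lanes, so that an arm pulled in consecutive rounds keeps its lane. A lane *fails* in round $f$ if its occupant is not present in state 1 in round $f+1$. Without a failure the lane stays busy, and the score of its occupant falls by at most 1. This holds even if the occupant is displaced.

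When $\Theta_t>0$, every lane has score at least $\Theta_t$. Considering the first failure from round $t$ on shows the following for any fixed lane. Each round of $D$ is either busy, or lies within $\lceil\ell_f\rceil$ rounds after a failure at some round $f$, where $\ell_f$ is the occupant's score.

A busy round ends in failure with probability $1-q_1$, except in the occupant's last round, when $\ell_f=1$. Since $\lceil\ell_f\rceil\le2\ell_f$, each busy round accounts for at most two further rounds in expectation. Summing over lanes proves (7).

Now consider the benchmark's pulls in unpaid spells. Those made while Retain has the arm in state 1 contribute at most $J_2$. The rest lie in episodes, now defined as maximal runs with the benchmark in an unpaid spell and Retain in state 0.

Retain never pulls in state 0, so passive transitions from that state agree in the two systems. Hence an episode can start in round $t+1$ only if Retain had the arm in state 1 in round $t$.

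If Retain pulled it, that arm-round contributes at most $(1-q_1)\ell_{t+1}\le1$. These episodes total at most $J_2$.

Otherwise $\ell_{t+1}\le\Theta_t$. Call the episode's first $\lceil\ell_{t+1}\rceil$ rounds its *head*, or the whole episode if it is shorter. Heads lie in $D$. In expectation they contain at most $B\,\mathbb E|D|$ pulled arm-rounds and at most $Y$ unpulled ones. If an episode outlasts its head, its expected number of further pulls is at most $\ell_{t+1}$, which is at most the length of the head. These episodes thus contribute at most $2B\,\mathbb E|D|+Y\le6J_2+Y$.

**Step 3: $X_{\rm paid}\le4J_3$.** Give each present arm the weight $g_t=\min\{1,p_1\ell_{t+1}\}$. Let $M_t$ be the sum of the $B$ largest weights in round $t$. It does not depend on the policy.

For a given arm, let $t_1$ be the first round with $g_{t_1}<1$. A pull in a paid spell before $t_1$ contributes 1, which is its weight. Charge each later pull to the state-0 pull that started the spell. A state-0 pull in round $t$ receives an expected charge of at most $p_1\ell_{\max\{t+1,t_1\}}$. This equals $g_t$ if $t\ge t_1$. Otherwise it is at most $p_1(1+\ell_{t_1+1})\le2=2g_t$. Therefore

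$$X_{\rm paid}\le2\,\mathbb E\sum_tM_t.$$

Under the third rule, suppose round $t$ has $n_1$ arms in state 1, of which $k\le n_1$ are kept. The rule pulls the $B-k$ best state-0 arms, or all of them if there are fewer. Their scores cover the weights of the best $B-k$ state-0 arms counted in $M_t$. At most $n_1$ counted arms remain, each of weight at most 1. Hence

$$M_t\le n_1+\sum_{\text{state-0 pulls}}p_1\ell_{t+1}.$$

Summed over rounds, each term on the right has expectation at most $J_3$. This proves Step 3.

Together the three steps give $\mathrm{OPT}\le6J_1+8J_2+4J_3=18\,\mathrm{ALG}$. ∎

### D.2 Three States

Let $K=\lfloor\log_4(H-1)\rfloor$, which we may assume is at least 1. The states are *persuadable*, *motivated* and *lost*, with rewards $0$, $1$ and $0$. A motivated arm becomes lost after one round, and a lost arm stays lost.

Arms start persuadable and stay $H$ rounds. An unpulled persuadable arm becomes lost. A pulled persuadable arm of type $k\in[K]$ stays persuadable with probability $1-4^{-k}$, becomes motivated with probability $2^{-k-K}$, and is otherwise lost. Measured in units of $2^{-K}$, each such pull before the arm's last round is worth $2^{-k}$.

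Every cohort contains $B$ arms of each type. The gaps between cohorts are independent. A gap equals $4^j$ with probability $c\,2^{-j}$ for $j\in[K]$, where $c$ is a normalizing constant.

A planner who knows that the coming gap is $4^j$ pulls the $B$ new arms of type $j$ throughout it. Each receives at least $(1-1/e)4^j$ useful pulls in expectation. The expected value per gap is at least

$$B\sum_{j=1}^Kc\,2^{-j}\cdot2^{-j}(1-1/e)4^j=(1-1/e)\,cBK.$$

An online policy pulls at most $B$ arms in the first round of a gap, before learning the gap's length. All other persuadable arms are then lost. During the gap, a chosen arm of type $k$ yields expected value at most

$$2^{-k}\sum_{j=1}^Kc\,2^{-j}\min\{4^j,4^k\}\le c\,2^{-k}(2^{k+1}+2^k)=3c.$$

The online value per gap is therefore at most $3cB$. Pulls after the last gap add an amount that is bounded independently of the number of gaps. Letting that number grow, the ratio is at least $(1-1/e)K/3\ge K/5$. ∎
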